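# The Minimum Leakage of Key-Saving Finite-State Encrypters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-state encryption of individual sequences under maximal leakage. The key is the encrypter's only source of randomness, and the eavesdropper sees the ciphertext of the first $n$ symbols as one unparsed bit string. If an information lossless encrypter has an asymptotic key rate below the logarithm of the alphabet size on even one sequence, then it leaks at least $\frac12\log n-O(1)$ bits. On the other hand, $\frac12\log n+O(1)$ bits suffice to approach the finite-state compressibility of every sequence. We determine the best additive constant for long-block encrypters with a bounded ciphertext rate and a given key overhead over Lempel–Ziv compression. Finally, under bounded key and ciphertext rates, saving a fixed key rate while leaking at most $\gamma\log n$ bits at a given time $n$, for $0<\gamma<\frac12$, takes $\Theta(n^{1-2\gamma})$ states if the state ignores the key. It takes only $\Theta(\log n)$ states if the state may depend on the key.

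## 1. Introduction

In the individual-sequence approach to the Shannon cipher system, the plaintext is deterministic and the encrypter is a finite-state machine that draws random key bits at a plaintext-dependent pace [1]. Merhav [2] studied this model under the maximal leakage of Issa, Wagner and Kamath [3]. He proved that the key rate is essentially at least the Lempel–Ziv (LZ) complexity [4] minus the leakage per symbol. He also showed that LZ compression followed by a one-time pad meets this bound, with $\log n+O(1)$ additional bits of leakage.

The additional term is the price of revealing where the ciphertext ends. The converse in [2] does not resolve terms of this order, so it leaves open whether the price must be paid. We ask: *how many bits must a finite-state encrypter leak in order to save any key at all?*

Leakage through compressed lengths is well known [5]. With free private randomness it can be removed by padding to a fixed length, as in Kaspi and Merhav [6] and Ryabko [7]. In the model of [2], however, every random bit is charged to the key. Optimal padding of a single message under maximal or min-entropy leakage was studied by Wu, Wagner and Suh [8] and by Simon et al. [9], and differentially private padding of LZ77 by Blocki et al. [10]. These three works optimize or analyze the observed length, taking the encryption itself for granted. Mestel [11] proved that a deterministic finite-state transducer leaks either linearly or like $k\log n$ for an integer $k$. The coefficient $\frac12$ is familiar from the minimax regret of one-parameter families [12], [13], which is given by the same sum as the maximal leakage. None of these results gives a lower bound for an arbitrary encrypter, whose ciphertext length may carry no information.

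In this paper we show that the answer is $\frac12\log n+O(1)$ when the ciphertext is observed without parsing marks. With a smaller coefficient, no sequence, not even a constant one, can be encrypted at a key rate below that of the uncompressed one-time pad. With coefficient $\frac12$, the full LZ saving can be approached for all sequences. Under bounds on the key and ciphertext rates, we also find the order of the dependence on the number of states, and the exact additive constant for long-block encrypters. The main contribution lies in the converses, in which the eavesdropper compresses the ciphertext with a suitable dictionary and measures the result.

Section 2 fixes the notation and the model. Section 3 states the results, proves their direct parts and discusses them. Sections 4 and 5 prove the converses.

## 2. Notation Conventions, Background, and Problem Formulation

### 2.1 Notation Conventions

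The plaintext alphabet $\mathcal X$ has $\alpha\ge2$ letters. Logarithms are to the base 2, and
$$A=\log\alpha .$$
We write $x^n=(x_1,\ldots,x_n)$ for a prefix of an infinite sequence $\boldsymbol x$. The length of a word $b$ is $|b|$, and juxtaposition denotes concatenation. Entropy is denoted by $H$, expectation by $\mathbb E$, and $[u]_+=\max\{0,u\}$. An *atom* of a discrete random variable is the probability of a single value.

### 2.2 Background

#### 2.2.1 Maximal Leakage

If the plaintext $x^n$ produces a random binary string $B$ with law $P(\cdot|x^n)$, the maximal leakage [2], [3] is
$$\mathcal L_n=\log\sum_b\max_{x^n}P(b|x^n).\tag{1}$$
We use two immediate consequences. Let $S_1,S_2,\ldots$ be disjoint sets of strings, and let $B^{(j)}$ be the ciphertext of some plaintext of length $n$, possibly random but independent of the key. Then
$$2^{\mathcal L_n}\ge\sum_j\Pr\{B^{(j)}\in S_j\}.\tag{2}$$
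Also, if for every plaintext $B$ is uniformly distributed given its length, then
$$2^{\mathcal L_n}=\sum_\ell\max_{x^n}\Pr\{|B|=\ell\mid x^n\}.\tag{3}$$

#### 2.2.2 Lempel–Ziv Coding

On blocks $w\in\mathcal X^m$, the LZ78 algorithm defines a prefix code, whose length function we denote by $LZ(w)$. By the bounds of [4],
$$\min_wLZ(w)=o(m),\qquad \max_wLZ(w)=mA+o(m).\tag{4}$$
Let $\rho(\boldsymbol x)$ be the finite-state compressibility of [4]. The upper limit of the compression ratio of any block prefix code on $\boldsymbol x$ is at least $\rho(\boldsymbol x)$. For the LZ code on $m$-blocks, this upper limit tends to $\rho(\boldsymbol x)$ as $m\to\infty$.

#### 2.2.3 Two Inequalities

The *Efron–Stein inequality* [14, Corollary 3.2] implies the following. If a function of $J$ independent variables changes by at most $d$ when one variable is changed, then its variance is at most $Jd^2/4$.

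*Kesten's inequality* [15] implies the following. If $J$ i.i.d. integer random variables have all atoms at most $p\le\frac12$, then all atoms of their sum are at most $C_0p/\sqrt J$, where $C_0$ is an absolute constant.

### 2.3 Problem Formulation

We use the model of [2], including the extension proposed in Remark 1 there. An encrypter $E$ has a *source state* $z_i\in\mathcal Z$ and a *key state* $v_i\in\mathcal V$, with fixed initial values. At time $i$ it reads $x_i$ and a string $k_i$ of $\Delta(z_i,x_i)$ fresh fair key bits, and it computes
$$y_i=f(z_i,v_i,x_i,k_i),\qquad z_{i+1}=g(z_i,x_i),\qquad v_{i+1}=g'(z_i,v_i,x_i,k_i).$$
Here $y_i$ is a binary word, possibly empty. A *state* is a pair $(z,v)$, and the number of states is $|\mathcal Z||\mathcal V|$. We call $E$ *basic* if $|\mathcal V|=1$, which is the main model of [2]. In the general case we speak of *key memory*.

The key rate is $\sigma_E(x^n)=\frac1n\sum_{i\le n}\Delta(z_i,x_i)$. We write $\Delta(z,w)$ for the number of key bits consumed by a word $w$ read from $z$. The ciphertext is the concatenation $B=y_1y_2\cdots y_n$, and $\mathcal L_n$ is given by (1).

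We need three definitions.

- $E$ is *information lossless* (IL) if, for every reachable starting state and all large $n$, the input $x^n$ is determined by the consumed key, the ciphertext and the final state. As in the proof in [2], the consumed key is regarded as one string. The property then holds for all $n$, since two colliding inputs can be given a common continuation.
- $E$ is *$R$-bounded*, for a positive integer $R$, if for every $t$, every plaintext and every key, the first $t$ steps consume at most $Rt$ key bits and emit at most $Rt$ bits. Every encrypter is $R$-bounded for some $R$.
- $E$ *saves* $\delta>0$ if $\liminf_n\sigma_E(x^n)\le A-\delta$ for at least one sequence $\boldsymbol x$.

**Remark 1.** The eavesdropper knows $n$ and sees $B$, but not the boundaries between the words $y_i$. This is how ciphertexts are counted in the direct part of [2], and it is the setting without parsing information in [6]. Theorem 1 below remains true if the boundaries are visible to both the eavesdropper and the decrypter. To see this, make each $y_i$ self-delimiting, which replaces $R$ by $2R+2$. Our direct results do need the boundaries to be hidden.

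## 3. Main Results

We begin with the converse, which is proved in Section 4.

**Theorem 1.** *For every $\alpha$, $R$ and $\delta>0$ there is a constant $C$ with the following property. Let $E$ be an $R$-bounded IL encrypter that has at most $s$ states and saves $\delta$. Then, for all $n$:*

*(a) if $E$ is basic, $\mathcal L_n\ge\frac12\log\frac ns-C$;*

*(b) with key memory, $\mathcal L_n\ge\frac12\log n-Cs$.*

For achievability we use *padded LZ encrypters*. Such an encrypter stores the current incomplete $m$-block, for which there are fewer than $\alpha^m$ possibilities. When a block $w$ is complete, it emits the LZ codeword XORed with the next $LZ(w)$ key bits. It then reads further key bits of two kinds, *control bits* and *dummy bits*, and emits an initial part of the dummy bits. The length of this part depends only on $w$, the state and the control bits. The key state, if there is one, depends only on control bits.

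These encrypters are IL. The decrypter XORs until it recognizes a codeword. It then reads the control bits and skips the padding, so it keeps its place in both streams. The final state supplies the incomplete block.

Given the plaintext and all control bits, the ciphertext is a uniform string of known length, so (3) applies. Let $N=\lfloor n/m\rfloor$, and let $\Pi_N$ be the total padding in $N$ blocks. If the encrypter is $R$-bounded and the law of $\Pi_N$ does not depend on the plaintext, then
$$2^{\mathcal L_n}\le(Rn+1)\max_j\Pr\{\Pi_N=j\}.\tag{5}$$

*Padding without key memory.* Let $M\ge2$ be the largest power of two with $2M\alpha^m\le s$. After block number $2^i$, for $2\le2^i\le M$, pad by a length uniform on $\{0,\ldots,2^i-1\}$. After blocks $2M,3M,\ldots$, pad by a length uniform on $\{0,\ldots,M-1\}$. A block counter with $2M$ values suffices.

A padding with $2^i$ possible lengths consumes $i+2^i-1\le2^{i+1}$ key bits, so $N$ blocks consume at most $4N$ extra bits. For $2\le N<M$, the last padding alone makes all atoms of $\Pi_N$ at most $2/N$. For $N\ge M$, Kesten's inequality applied to the $\lfloor N/M\rfloor$ paddings of range $M$ bounds the atoms by $O(1/\sqrt{NM})$.

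*Padding with key memory.* Fix $r\ge1$. The key state consists of a mode in $\{0,1\}$, initially 1, and a counter in $\{0,\ldots,r-1\}$, initially 0. Each block uses one dummy bit, which is emitted only in mode 1, and then one control bit. A control bit 0 resets the counter, and a 1 increments it. When the counter would reach $r$, it is reset and the mode is flipped. The Appendix shows that
$$\max_j\Pr\{\Pi_N=j\}=O\big(1/\sqrt{N2^r}\big)\qquad\text{for }N\ge64r2^r.\tag{6}$$

Substituting these bounds in (5) proves the direct theorem.

**Theorem 2.** *There are constants $R_0=R_0(\alpha)$ and $C=C(\alpha,m)$ such that, for every block length $m$:*

*(a) for every $s\ge4\alpha^m$, some basic encrypter with at most $s$ states has $\mathcal L_n\le\left[\frac12\log\frac ns\right]_++C$ for all $n$;*

*(b) for every $r\ge1$, some encrypter with key memory and at most $2r\alpha^m$ states has $\mathcal L_n\le\frac12\log n-\frac r2+C$ for all $n\ge64mr2^r$.*

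*Both encrypters are IL and $R_0$-bounded. On every plaintext with complete blocks $w_1,\ldots,w_N$, they consume at most $\sum_{i\le N}[LZ(w_i)+4]$ key bits.*

The two theorems give an all-or-nothing law. Let $\sigma^{(\gamma)}(\boldsymbol x)$ be the infimum of $\limsup_n\sigma_E(x^n)$ over all IL finite-state encrypters with $\mathcal L_n\le\gamma\log n+O(1)$.

**Corollary 1.** *For every sequence $\boldsymbol x$, with or without key memory,*
$$\sigma^{(\gamma)}(\boldsymbol x)=\begin{cases}\log\alpha,&0\le\gamma<\frac12,\\ \rho(\boldsymbol x),&\gamma\ge\frac12.\end{cases}$$

*Proof.* For $\gamma<\frac12$, Theorem 1 gives the lower bound. A fixed-length block code with a one-time pad gives the upper bound. For $\gamma\ge\frac12$, Theorem 2(a) with $m\to\infty$ gives the upper bound.

For the remaining bound we use the all-zero key, as in [2]. Under this key, $x^n$ produces a ciphertext whose probability given $x^n$ is at least $2^{-n\sigma_E(x^n)}$. By losslessness, at most $s(Rn+1)$ plaintexts produce the same ciphertext. Hence
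$$\sum_{x^n}2^{-n\sigma_E(x^n)}\le s(Rn+1)2^{\mathcal L_n}=2^{o(n)}.$$
Fixing a prefix that leads to a reachable $z$, we get $\sum_{w\in\mathcal X^m}2^{-\Delta(z,w)}\le2^{o(m)}$. By Kraft's inequality, some prefix code on $\mathcal X^m$ has lengths at most $\min_z\Delta(z,w)+o(m)$, where the minimum is over reachable $z$. Letting $m\to\infty$ gives $\rho(\boldsymbol x)\le\limsup_n\sigma_E(x^n)$. ∎

**Corollary 2.** *Fix $0<\gamma<\frac12$, $0<\delta<A$ and $R\ge R_0$. Consider $R$-bounded IL encrypters that save $\delta$ and have $\mathcal L_n\le\gamma\log n$ at a given time $n$. As $n\to\infty$, the least possible number of states is $\Theta(n^{1-2\gamma})$ for basic encrypters, and $\Theta(\log n)$ with key memory.*

*Proof.* Theorem 1 gives both lower bounds. By (4), we can fix $m$ with $\min_wLZ(w)+4\le m(A-\delta)$. Apply Theorem 2 with $s=\lceil4^Cn^{1-2\gamma}\rceil$ and with $r=\lceil(1-2\gamma)\log n+2C\rceil$, respectively. ∎

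The finite-state scheme suggested in [2] restarts at every block. For encrypters of this form we can identify the additive constant. An *$m$-block encrypter* is a basic encrypter that collects a block $w\in\mathcal X^m$, consumes $\ell(w)$ key bits, emits an arbitrary function of $w$ and these bits, and returns to its initial state.

**Theorem 3.** *Fix $0<\epsilon<A$ and $R\ge2A$. Let $\mathcal B_m$ be the class of $R$-bounded IL $m$-block encrypters with $\ell(w)\le LZ(w)+\epsilon m$ for all $w$. Then*
$$\lim_{m\to\infty}\ \min_{E\in\mathcal B_m}\ \liminf_{n\to\infty}\Big[\mathcal L_n-\frac12\log\frac nm\Big]=\frac12\log\left[\frac2\pi\left(\frac{\log^2\alpha}{\epsilon^2}-1\right)\right].\tag{7}$$
*The same holds with $\limsup$ in place of $\liminf$.*

The converse is proved in Section 5. For the direct part, let $\lambda(w)=LZ(w)/\max_{w'}LZ(w')$, $d=\lceil\log m\rceil$ and $M=\lfloor\epsilon m\rfloor-d-2$. Let $p(w)$ be the multiple of $2^{-d}$ nearest to
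$$\frac12+\frac\epsilon A\Big(\frac12-\lambda(w)\Big).\tag{8}$$
Pad block $w$ by $M$ dummy bits with probability $p(w)$, and by none otherwise. Independently, add one more dummy bit with probability $\frac12$. This takes $d+1$ control bits and $M+1$ dummy bits, so the encrypter belongs to $\mathcal B_m$ for large $m$.

Let $\xi_w$ be the output length of block $w$. By (4) and (8), the means $\mathbb E\xi_w$ lie in an interval of length
$$I=m\Big(\frac{A^2-\epsilon^2}{A}+o(1)\Big),$$
and the least variance satisfies
$$V=\min_w\operatorname{Var}\xi_w\ge m^2\Big(\frac{\epsilon^2(A^2-\epsilon^2)}{4A^2}-o(1)\Big).$$

Now fix $m$, and let $\chi(\theta)=\max_w|\mathbb Ee^{i\theta\xi_w}|$. Then $\chi(\theta)=1-V\theta^2/2+o(\theta^2)$ near zero, and $\chi(\theta)\le|\cos(\theta/2)|$ because of the last dummy bit. By Fourier inversion and Laplace's method, for every plaintext of $N$ blocks and every $\ell$,
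$$\Pr\{|B|=\ell\}\le\frac1{2\pi}\int_{-\pi}^{\pi}\chi(\theta)^N\,d\theta=\frac{1+o(1)}{\sqrt{2\pi NV}}\qquad(N\to\infty).$$
The possible means of $|B|$ lie in an interval of length $NI$. By Hoeffding's inequality, the $O(N)$ possible lengths farther than $N^{2/3}$ from that interval contribute $o(1)$ to (3). Thus
$$\limsup_n\frac{2^{\mathcal L_n}}{\sqrt N}\le\frac I{\sqrt{2\pi V}}.$$
As $m\to\infty$, the right side is at most $\sqrt{2/\pi}\,\sqrt{A^2-\epsilon^2}/\epsilon+o(1)$, as required.

*Discussion.*

1. The finite-state encryptability of [2] is defined through encrypters with $\mathcal L_n=0$ for all $n$. By Theorem 1, every reachable cycle of such an encrypter consumes at least $A$ key bits per symbol. Hence $\sigma_E(x^n)\ge(1-s/n)A$ for all $x^n$, and this encryptability equals $\log\alpha$ for every sequence. Corollary 1 identifies the least logarithmic leakage allowance that restores $\rho(\boldsymbol x)$.

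2. Remark 1 of [2] sets aside the memory of past key bits as having no practical benefit. Corollary 1 supports this as far as the key rate is concerned. Corollary 2 shows an exponential benefit in the number of states. The use of rare random transitions to save memory goes back to Hellman and Cover [16] and Morris [17].

3. For a single message, the optimal padding under an expected-cost constraint is deterministic or a mixture of two deterministic rules [8]. For a stream of independently padded blocks, (3) shows that a deterministic rule leaks $\log n+O(1)$ unless all padded lengths are equal. The optimal rule (8) is random, and it adds essentially all of the allowed padding or none of it.

4. The constant in Theorem 1 must depend on $R$. A padded LZ encrypter with one extra state could begin with a uniform padding of range about $n$, and so leak $O(1)$ bits at that particular time $n$.

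5. The coefficients of the number of states in Theorems 1(b) and 2(b) do not match. We have also not determined the exact additive constant outside the block class.

## 4. Proof of Theorem 1

### 4.1 A Statistic of the Ciphertext

The ciphertext length cannot serve in a converse, since an encrypter may equalize lengths by emitting zeros. We use instead the cost of parsing the ciphertext with a fixed dictionary, in the spirit of the cross-parsing of Ziv and Merhav [18].

A *dictionary* is a finite list of binary words of length at most $D$, each with a cost, such that $\sum2^{-\text{cost}}\le\frac12$. It always includes the words 0 and 1 at cost 3 each, which contribute $\frac14$ to this sum. Let $\phi(b)$ be the least total cost of writing $b$ as a concatenation of entries. The empty string has $\phi=0$.

**Lemma 1.** *For all strings $b,b'$ and every finitely valued random string $B$,*
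$$0\le\phi(b)\le3|b|,\qquad \phi(b)+\phi(b')-3D\le\phi(bb')\le\phi(b)+\phi(b'),\tag{9}$$
$$\mathbb E\phi(B)\ge H(B)-1.\tag{10}$$

*Proof.* The upper bounds in (9) are immediate. In an optimal parsing of $bb'$, at most one entry crosses the boundary. Replacing it by single bits gives parsings of $b$ and $b'$ at an extra cost of at most $3D$. Summing over parsings with $j$ entries gives $\sum_b2^{-\phi(b)}\le\sum_{j\ge0}2^{-j}=2$. This implies (10), by the nonnegativity of relative entropy. ∎

By (9), inserting, deleting or replacing a segment of at most $D$ bits changes $\phi$ by at most $9D$.

In the rest of this section, constants depend only on $\alpha$, $R$ and $\delta$. Since $s$ is only an upper bound on the number of states, we may assume that it exceeds a suitable constant.

Every reachable state is reachable in fewer than $s$ steps. Hence any $t$ steps from a reachable state consume at most $R(t+s)$ bits and emit at most $R(t+s)$ bits.

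Feed a uniformly random $X^t$ from a reachable state, and let $B$ be the output. By losslessness, $X^t$ is determined by the key stream, $B$, the final state and the number of key bits consumed. Since $X^t$ is independent of the key stream, $tA\le H(B)+\log s+\log(R(t+s)+1)$. With (10), this gives
$$\mathbb E\phi(B)\ge tA-\log s-\log(R(t+s)+1)-1.\tag{11}$$

We now choose the dictionary. A path of source states decomposes into simple cycles and one simple path. Since $E$ saves $\delta$, there are a reachable source state $z$ and a word $a$ leading from $z$ back to $z$, with
$$1\le|a|\le|\mathcal Z|,\qquad\Delta(z,a)\le|a|(A-\delta).$$
Let $x_\star$ be a word of length less than $s$ that leads from the initial source state to $z$. Let $\bar a$ be a repetition of $a$ whose length $q$ lies in $[s,2s)$.

For every reachable state $(z,v)$ and every key string of length $\Delta(z,\bar a)$, put the corresponding output on $\bar a$ in the dictionary, at cost
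$$\Delta(z,\bar a)+\log s+2\ \le\ q\,(A-3\delta/4).\tag{12}$$
These entries contribute at most $\frac14$ to $\sum2^{-\text{cost}}$, and we may take $D=3Rs$.

### 4.2 Basic Encrypters

Since $\mathcal L_n\ge0$, we may assume that $n/s$ exceeds a large constant. Put $n'=n-|x_\star|$. By (11), some fixed $w\in\mathcal X^{n'}$, read from $z$, gives an output with $\mathbb E\phi\ge n'(A-\delta/4)$.

For $0\le j\le J=\lfloor n'/q\rfloor$, form a plaintext from $x_\star$, then $j$ copies of $\bar a$, then the first $n'-jq$ letters of $w$. Let $B^{(j)}$ be its ciphertext, and let $e_j=\mathbb E\phi(B^{(j)})$. By (9) and (12),
$$e_0\ge n(A-\delta/4)-O(s),\qquad e_J\le n(A-3\delta/4)+O(s).$$
Thus $e_0-e_J\ge\delta n/4$.

For a fixed plaintext, the outputs of disjoint time intervals are independent, because $E$ is basic. We may therefore couple the ciphertexts so that $B^{(j+1)}$ arises from $B^{(j)}$ by inserting one output of $\bar a$ and deleting the output of the last $q$ letters. This gives $|e_{j+1}-e_j|=O(s)$.

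Next, cut the time axis into $\lceil n/s\rceil$ intervals of length at most $s$. Each emits at most $D$ bits, so the Efron–Stein inequality gives $\operatorname{Var}\phi(B^{(j)})=O(ns)$.

Choose $d=O(\sqrt{ns})$ larger than every $|e_{j+1}-e_j|$ and than twice every standard deviation. Each $\theta\in[e_J,e_0]$ is within $d$ of some $e_j$. For that $j$, Chebyshev's inequality gives
$$\Pr\{|\phi(B^{(j)})-\theta|\le2d\}\ge\tfrac34.$$
Values of $\theta$ spaced $5d$ apart define disjoint sets of ciphertexts. By (2),
$$2^{\mathcal L_n}\ge\frac34\cdot\frac{\delta n}{20d}=\Omega\big(\sqrt{n/s}\big).$$
This proves (a).

### 4.3 Key Memory

The outputs are now dependent, and the state process may be reducible. The next lemma replaces the Efron–Stein inequality.

**Lemma 2.** *Consider a Markov chain on at most $s$ states that emits a word of at most $D$ bits at each step. The joint law of the word and the next state depends only on the current state. Suppose that whenever one state is accessible from another, it is reached within $s$ steps with probability at least $\eta$. Let $B_t$ be the output of the first $t$ steps. Then for each initial state $\omega$ there is a number $\beta$ such that*
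$$\Pr\nolimits_\omega\{|\phi(B_t)-\beta t|\le K\sqrt t\}\ge\eta/2\qquad\text{for all }t\ge s,$$
*where $K=O(Ds/\eta)$. Moreover, $\beta=\lim_t\mathbb E_{\omega'}\phi(B_t)/t$ for some state $\omega'$ accessible from $\omega$.*

*Proof.* Choose a closed communicating class $\mathcal C$ accessible from $\omega$. Expected hitting times within $\mathcal C$ are at most $s/\eta$. For $\omega'\in\mathcal C$, put $F_t(\omega')=\mathbb E_{\omega'}\phi(B_t)$.

Start from $\omega'$, and let $\tau$ be the hitting time of $\omega''\in\mathcal C$. Split the output of the first $\tau+t$ steps once after step $t$ and once after step $\tau$. By (9), the values of $\phi$ on the first $t$ steps and on the last $t$ steps differ by at most $3D(\tau+1)$. The strong Markov property gives
$$|F_t(\omega')-F_t(\omega'')|\le G,\qquad G=3D(s/\eta+1).$$
By (9) again, $|F_{t+t'}-F_t-F_{t'}|\le2G$ at each state of $\mathcal C$. Apply Fekete's lemma to $F_t+2G$ and to $F_t-2G$. It follows that $|F_t-\beta t|\le2G$, with a single $\beta\in[0,3D]$ for the whole class.

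For a start in $\mathcal C$, the conditional expectation of $\phi(B_t)$ given the first $i$ steps is therefore within $3D+2G$ of $\phi(B_i)+\beta(t-i)$. This martingale has increments $O(G)$, so $\operatorname{Var}\phi(B_t)=O(G^2t)$. By Chebyshev's inequality, $|\phi(B_t)-\beta t|=O(G\sqrt t)$ with probability at least $\frac12$.

Finally, from $\omega$ the chain is in $\mathcal C$ at time $s$ with probability at least $\eta$. The first $s$ steps change $\phi(B_t)-\beta t$ by only $O(Ds)$. ∎

We apply the lemma to two chains on reachable states, with $\eta=2^{-(A+2R)s}$ and hence $K=2^{O(s)}$.

- In the first chain, a step reads $a$ from a state $(z,v)$. A shortest path has fewer than $|\mathcal V|$ steps, and so it consumes at most $A|\mathcal Z||\mathcal V|\le As$ key bits. By (12), every resulting $\beta$ is at most $|a|(A-3\delta/4)$.
- In the second chain, a step reads one uniformly random letter. A shortest path is specified by fewer than $s$ letters and at most $2Rs$ key bits. By (11), every resulting $\beta$ is at least $A$.

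We may assume $n\ge6s^2$, since otherwise (b) is trivial. Consider the plaintext consisting of $x_\star$, then $j$ copies of $a$, then $t_j=n-|x_\star|-j|a|$ uniformly random letters. At least $n/(2s)$ values of $j$ satisfy $j\ge s$ and $t_j\ge s$.

Some state $(z,v_0)$ has probability at least $1/s$ after $x_\star$. Let $\beta_0$ be its number from Lemma 2 in the first chain. For each $j$ there is then a state $\omega_j$ such that, with probability at least $\eta/(2s^2)$, the middle part ends in $\omega_j$ and its output has $\phi$ within $K\sqrt n$ of $j\beta_0$.

At least $n/(2s^2)$ values of $j$ share the same $\omega_j$. Let $\beta_1$ be the number of this state in the second chain. For these $j$, Lemma 2 and (9) show that the whole ciphertext $B^{(j)}$ satisfies
$$\Pr\big\{|\phi(B^{(j)})-j\beta_0-t_j\beta_1|\le2K\sqrt n+O(s)\big\}\ge\frac{\eta^2}{4s^2}.$$
The centers $j\beta_0+t_j\beta_1$ are at least $|a|\beta_1-\beta_0\ge3\delta/4$ apart. We can thus select $\Omega(\sqrt n/(s^2K))$ values of $j$ whose intervals are disjoint. By (2), $2^{\mathcal L_n}\ge2^{-O(s)}\sqrt n$, which proves (b). ∎

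## 5. Proof of the Converse Part of Theorem 3

Fix a large $m$ and an encrypter $E\in\mathcal B_m$. It suffices to consider $n=Nm$, since an incomplete block emits nothing. Implied constants depend only on $\alpha$, $\epsilon$ and $R$. The symbol $o(1)$ refers to $m\to\infty$, uniformly in $E$.

Let $P_w$ be the law of the output of block $w$. On its support, put $\imath_w(b)=-\log P_w(b)$, so that $0\le\imath_w(b)\le\ell(w)$.

**Step 1: two extreme blocks.** Let $S_l=\sum_{|b|=l}\max_wP_w(b)$. Concatenating $N$ words of length $l$ shows that $2^{\mathcal L_{Nm}}\ge S_l^N$. If some $S_l>1$, the leakage is linear and there is nothing to prove. We may therefore assume that $\sum_b\max_wP_w(b)\le Rm+1$.

It follows that the set
$$\mathcal G=\{b:\ \max_wP_w(b)\ge2^{-Am+\sqrt m}\}$$
has at most $(Rm+1)2^{Am-\sqrt m}$ members. For a fixed key stream, losslessness lets each word be the output of at most $Rm+1$ blocks, one for each key length. A uniformly random block thus has its output in $\mathcal G$ with probability at most $(Rm+1)^22^{-\sqrt m}$. Choose a block $w_1$ for which this bound holds, and a block $w_0$ that minimizes $LZ$.

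By (4), under $P_{w_0}$ the variable $\imath_{w_0}/m$ lies in $[0,\epsilon+o(1)]$. Under $P_{w_1}$, the variable $\imath_{w_1}/m$ lies in $[0,A+\epsilon+o(1)]$, and it exceeds $A-m^{-1/2}$ with probability $1-o(1)$. Denote their means by $\mu_0,\mu_1$ and their standard deviations by $\nu_0,\nu_1$. Taking second moments about $\epsilon/2$ and $A+\epsilon/2$, respectively,
$$(\epsilon/2-\mu_0)^2+\nu_0^2\le\frac{\epsilon^2}4+o(1),\qquad(\mu_1-A-\epsilon/2)^2+\nu_1^2\le\frac{\epsilon^2}4+o(1).$$
The triangle inequality in the plane gives
$$(\mu_1-\mu_0-A)^2+(\nu_0+\nu_1)^2\le\epsilon^2+o(1).\tag{13}$$
In particular, $\mu_1-\mu_0\ge A-\epsilon-o(1)$ is bounded away from zero.

**Step 2: the statistic tracks the total self-information.** For $i=0,1$, put every $b$ in the support of $P_{w_i}$ in the dictionary, at cost $\imath_{w_i}(b)+3$. These entries contribute $\frac14$ to $\sum2^{-\text{cost}}$, and $D=Rm$.

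For $0\le j\le N$, feed $j$ copies of $w_1$ followed by $N-j$ copies of $w_0$, and let $B^{(j)}$ be the ciphertext. Let $T_j$ be the sum of the $N$ independent self-informations of the block outputs. The eavesdropper need not be able to compute $T_j$, but we show that the discrepancy
$$W_j=T_j+3N-\phi(B^{(j)})\ \ge\ 0$$
is negligible.

Define the discrepancy in the same way for any group of $J$ consecutive blocks. It lies in $[0,J(Rm+3)]$. The $J$ outputs are determined by their concatenation and their lengths, so the sum of their entropies exceeds the entropy of the concatenation by at most $J\log(Rm+1)$. By (10), the discrepancy has mean $O(J\log m)$. Its variance is at most its maximum times its mean, which is $O(J^2m\log m)$. In particular, $\mathbb EW_j=O(N\log m)$.

Now take $J=\lceil\sqrt m\rceil$ and $N\ge J$, and split the blocks into $\lceil N/J\rceil$ groups of size at most $J$. Then $W_j$ is the sum of the independent group discrepancies and of the term
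$$\sum_{\text{groups}}\phi(\text{output of the group})-\phi(B^{(j)}).$$
By (9), this last term changes by at most $6D$ when the output of one group is changed, however long that output is. The Efron–Stein inequality yields
$$\operatorname{Var}W_j=O(NJm\log m)+O(Nm^2/J)=O(Nm^{3/2}\log m).$$

Put $\theta_j=\mathbb E\phi(B^{(j)})/(m\sqrt N)$ and $\mu(t)=(1-t)\mu_0+t\mu_1$. With $\zeta$ a suitable constant multiple of $m^{-1/4}\sqrt{\log m}$, we have shown that
$$\operatorname{Var}W_j\le\zeta^2m^2N,\qquad\big|\theta_j/\sqrt N-\mu(j/N)\big|\le\zeta.\tag{14}$$
Consecutive plaintexts differ in one block, so also $|\theta_{j+1}-\theta_j|=O(1/\sqrt N)$.

**Step 3: integration over the plaintexts.** Let $\kappa=\zeta^{1/3}$. Let $\psi$ be the centered Gaussian density of variance $\kappa^2$, which is $\kappa^{-2}$-Lipschitz. Define
$$q_j(\theta)=\mathbb E\,\psi\Big(\theta-\frac{\phi(B^{(j)})}{m\sqrt N}\Big).$$
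Bounding each ciphertext probability by its maximum over plaintexts and integrating gives
$$2^{\mathcal L_{Nm}}\ge\int\max_jq_j(\theta)\,d\theta.\tag{15}$$

Let $\bar T_j=(T_j-\mathbb ET_j)/(m\sqrt N)$. By (14) and the Lipschitz bound,
$$q_j(\theta)\ge\mathbb E\psi(\bar T_j)-\frac{|\theta-\theta_j|+\zeta}{\kappa^2}.$$
Put $V(t)=(1-t)\nu_0^2+t\nu_1^2$. Whenever $N\to\infty$ and $j/N\to t$, the central limit theorem shows that $\bar T_j$ converges in law to a centered Gaussian of variance $V(t)$, possibly degenerate. Hence, uniformly in $j$,
$$\mathbb E\psi(\bar T_j)-\big[2\pi(V(j/N)+\kappa^2)\big]^{-1/2}\longrightarrow0\qquad(N\to\infty).$$

Let $t\in[0,1]$ be at distance at least $\zeta/(\mu_1-\mu_0)$ from both endpoints. By (14), the point $\theta=\sqrt N\mu(t)$ lies between $\theta_0$ and $\theta_N$, so it is within $O(1/\sqrt N)$ of some $\theta_j$. For large $N$ this $j$ satisfies $|j/N-t|=O(\zeta)$, and therefore $V(j/N)\le V(t)+\kappa^2$.

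Substitute these bounds in (15). Including the omitted values of $t$ changes the integral below by $O(\zeta/\kappa)$. We obtain
$$\begin{aligned}
\liminf_{N\to\infty}\frac{2^{\mathcal L_{Nm}}}{\sqrt N}
&\ge\int_0^1\frac{(\mu_1-\mu_0)\,dt}{\sqrt{2\pi(V(t)+2\kappa^2)}}-O(\kappa)\\
&=\sqrt{\frac2\pi}\cdot\frac{\mu_1-\mu_0}{\sqrt{\nu_0^2+2\kappa^2}+\sqrt{\nu_1^2+2\kappa^2}}-O(\kappa)\\
&\ge\sqrt{\frac2\pi}\cdot\frac{\mu_1-\mu_0}{\nu_0+\nu_1+3\kappa}-O(\kappa).
\end{aligned}$$

By (13), the point $(\mu_1-\mu_0,\ \nu_0+\nu_1+3\kappa)$ lies in a disc of radius $\epsilon+o(1)$ centered at $(A,0)$. On the upper half of this disc, the ratio of the first coordinate to the second is smallest on the tangent through the origin. There it equals $\sqrt{A^2-\epsilon^2}/\epsilon-o(1)$. Taking logarithms gives the lower bound in (7). ∎

## Appendix – Proof of Eq. (6)

The successive sojourn times in the two modes, measured in blocks, are i.i.d. Each is the waiting time for $r$ consecutive ones in a fair bit sequence. Its mean is $2^{r+1}-2$, and its atoms are at most $2^{-r}$.

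Divide the first $N$ control bits into $J=\lfloor N/2^{r+2}\rfloor\ge16r$ groups of $2^{r+2}$ bits, ignoring any remainder. By Markov's inequality, each group contains $r$ consecutive ones with probability at least $\frac12$, independently of the others. Every such group contains a mode flip. By Hoeffding's inequality, there are at least $J/4$ flips, except with probability at most $e^{-J/8}$. When there are that many flips, at least $J/8-1\ge J/16$ sojourns in each mode end before block $N$.

Suppose that $\Pi_N=j$ and that block $N$ is in mode 1. Then it is the $j$-th block in mode 1. The mode-1 sojourn times alone determine the number $I$ of mode-0 sojourns that precede the $j$-th block in mode 1. The lengths of these $I$ sojourns must sum to $N-j$.

Condition on the whole sequence of mode-1 sojourn times, which is independent of the mode-0 sojourn times. If $I\ge J/16$, Kesten's inequality bounds the probability of this sum by $4C_02^{-r}/\sqrt J$. The case where block $N$ is in mode 0 is the same, with the modes interchanged. Therefore
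$$\Pr\{\Pi_N=j\}\le\frac{8C_02^{-r}}{\sqrt J}+e^{-J/8}.$$
Since $J\ge16r$, we have $e^{-J/8}\le e^{-r}e^{-J/16}=O(2^{-r}/\sqrt J)$. Finally, $2^{-r}/\sqrt J=O(1/\sqrt{N2^r})$, which proves (6). ∎

## References

[1] N. Merhav, "Perfectly secure encryption of individual sequences," *IEEE Trans. Inform. Theory*, vol. 59, no. 3, 2013.

[2] N. Merhav, "Universal encryption of individual sequences under maximal leakage," arXiv:2504.21321, 2025.

[3] I. Issa, A. B. Wagner and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inform. Theory*, vol. 66, no. 3, 2020.

[4] J. Ziv and A. Lempel, "Compression of individual sequences via variable-rate coding," *IEEE Trans. Inform. Theory*, vol. 24, no. 5, 1978.

[5] J. Kelsey, "Compression and information leakage of plaintext," *Proc. Fast Software Encryption*, 2002.

[6] Y. Kaspi and N. Merhav, "Zero-delay and causal secure source coding," arXiv:1311.4723, 2013.

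[7] B. Ryabko, "Reduction of the secret key length in the perfect cipher by data compression and randomisation," arXiv:2307.09735, 2023.

[8] B. Wu, A. B. Wagner and G. E. Suh, "A case for maximal leakage as a side channel leakage metric," arXiv:2004.08035, 2020.

[9] S. Simon, C. Petrui, C. Pinzón and C. Palamidessi, "Minimizing information leakage under padding constraints," arXiv:2209.04379, 2022.

[10] J. Blocki, S. Lee and B. S. Yepes Garcia, "Differentially private compression and the sensitivity of LZ77," arXiv:2502.09584, 2025.

[11] D. Mestel, "Quantifying information flow in interactive systems," arXiv:1905.04332, 2019.

[12] Yu. M. Shtarkov, "Universal sequential coding of single messages," *Problems Inform. Transmission*, vol. 23, no. 3, 1987.

[13] J. Rissanen, "Fisher information and stochastic complexity," *IEEE Trans. Inform. Theory*, vol. 42, no. 1, 1996.

[14] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

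[15] H. Kesten, "A sharper form of the Doeblin–Lévy–Kolmogorov–Rogozin inequality for concentration functions," *Math. Scand.*, vol. 25, 1969.

[16] M. E. Hellman and T. M. Cover, "On memory saved by randomization," *Ann. Math. Statist.*, vol. 42, no. 3, 1971.

[17] R. Morris, "Counting large numbers of events in small registers," *Comm. ACM*, vol. 21, no. 10, 1978.

[18] J. Ziv and N. Merhav, "A measure of relative entropy between individual sequences with application to universal classification," *IEEE Trans. Inform. Theory*, vol. 39, no. 4, 1993.
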